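# Exactness of the Edge Count Search Approximation for Exponential Random Graph Models Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Edge Count Search (ECS) approximates the log partition function of an Exponential Random Graph Model (ERGM) by maximizing over the number of edges. It was proposed for coefficients of arbitrary sign, which raises the question of which features make it asymptotically exact on the whole coefficient space. In this paper, we prove that no algorithm can answer this question, even for models with an edge term and three further subgraph features. From any Diophantine equation we construct three graphs. If the equation has no solution, ECS is exact at every coefficient vector and the model always behaves like a mixture of Erdős–Rényi graphs. If it has a solution, the model breaks symmetry and the error of ECS is unbounded. The same construction shows that three-term inequalities between subgraph densities are undecidable.

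## 1 Introduction

ERGMs describe a network through the densities of a few subgraphs. Fitting one by Maximum Likelihood Estimation (MLE) requires its partition function at many coefficient vectors. An approximation used for this purpose must therefore be reliable wherever the optimizer goes.

Chatterjee and Diaconis [2013] showed that a maximization over Erdős–Rényi graphs gives the leading term of the log partition function when all non-edge coefficients are nonnegative. Pu, Choi, Hwang and Amir [2015] derived a finite version of this maximization, ECS, and proposed to use it without sign restrictions. Whether this is justified depends on the features. ECS is always asymptotically exact for stars, and it can fail when triangles are included [Chatterjee and Diaconis, 2013]. One would like a criterion that inspects the features and says which case holds.

In this paper, we show that no algorithmic criterion exists. Specifically, it is undecidable, given three graphs $L_1,L_2,L_3$, whether ECS is asymptotically exact for all coefficients of the ERGM with features $(K_2,L_1,L_2,L_3)$. It is likewise undecidable whether this four-parameter model has any phase other than Erdős–Rényi phases.

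Hatami and Norin [2011] proved that linear inequalities between subgraph densities are undecidable. Their reduction chooses both the graphs and the coefficients. Here the input has only three graphs and no coefficients. A positive instance must satisfy *every* linear inequality that Erdős–Rényi graphs satisfy, including those with an entropy term. Our construction makes one of these conditions encode the equation while all the others hold automatically.

Section 2 gives definitions, Section 3 presents the reduction and the main theorem, and Section 4 draws consequences. Section 5 discusses related work and Section 6 concludes. The proofs for Section 3 are in the Appendix.

## 2 Background

Fix a list of feature graphs $(L_0,\dots,L_r)$ with $L_0=K_2$, and let $e_i=e(L_i)$ be their edge counts. For a graph $g$ on $n$ labeled nodes, let $\phi_i(g)$ be the number of copies of $L_i$ in $g$ divided by the number in $K_n$. The ERGM is

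$$p_\theta(g)=\frac{\exp(\theta^T\phi(g))}{Z(\theta)},\qquad \theta=\binom n2\xi .$$

Put $\rho(q)=(q^{e_0},\dots,q^{e_r})$ and $H(q)=-q\ln q-(1-q)\ln(1-q)$. The approximation of [Pu *et al.*, 2015] to $\ln Z(\theta)$ is

$$\mathrm{ECS}(\xi,n)=\binom n2\max_q\{\xi^T\rho(q)+H(q)\},$$

where $q$ ranges over the edge densities of $n$-node graphs.

A *graphon* is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Write $t(G,W)=\int\prod_{ij\in E(G)}W(x_i,x_j)\,dx$ and $\mathbf t(W)=(t(L_i,W))_i$. By Theorems 3.1 and 3.2 of [Chatterjee and Diaconis, 2013],

$$\binom n2^{-1}\ln Z(\theta)\to\psi(\xi)=\max_W\Big\{\xi^T\mathbf t(W)+\int H(W)\Big\},\tag{1}$$

and samples approach the set of maximizers in cut distance. The limiting normalized error of ECS is thus

$$\mathrm{err}(\xi)=\psi(\xi)-\max_{0\le q\le1}\{\xi^T\rho(q)+H(q)\}\ \ge 0 .$$

We call the feature list **exact** if $\mathrm{err}(\xi)=0$ for all $\xi$. A positive error means that no constant graphon maximizes (1), which is known as *symmetry breaking*.

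**Example:** Take the triad model (edge, 2-star, triangle) with $\xi=\beta(3/4,0,-1)$ and $\beta>0$. The ECS value is $\beta/4+\ln2$. The balanced complete bipartite graphon gives $3\beta/8$ in (1). Hence $\mathrm{err}(\xi)\ge\beta/8-\ln 2$, and the list is not exact.

For a graphon with edge density $p=t(K_2,W)>0$, define

$$\tau(G)=\frac{t(G,W)}{p^{e(G)}},\qquad \Delta(G)=\tau(G)-1,\qquad \kappa=\int\big(\sqrt{W/p}-1\big)^2 .$$

The quantity $\tau$ is multiplicative over disjoint unions and is at most $p^{-e(G)}$. It is unchanged by adding disjoint edges to $G$ or multiplying $W$ by a positive constant. A graph $G$ is *Sidorenko* if its *excess* $\Delta(G)$ is nonnegative for every $W$.

We use two more published results.

- A bipartite graph with a vertex adjacent to the whole opposite side is Sidorenko [Conlon *et al.*, 2010].
- Deciding whether an integer polynomial $P$ has a root in nonnegative integers is complete for the recursively enumerable problems, and hence undecidable [Matiyasevich, 1993]. Below, "root" always means such a root.

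## 3 Deciding Exactness of the Approximation

In this section, we restate exactness as a moment problem and then encode a polynomial in it:

$$P\ \longrightarrow\ \text{an inequality for even cycles}\ \longrightarrow\ \text{log-convexity of three excesses}\ \longrightarrow\ \text{exactness}.$$

Throughout, $C$ denotes a positive constant that may change between occurrences. It is computable from $P$, or from the parameters of the lemma in question, and never depends on the graphon.

### 3.1 Mixtures in the Feature Space

A probability measure $\nu$ on $[0,1]$ describes a mixture of Erdős–Rényi graphs. We say that $\nu$ *matches* $W$ if $\int\rho\,d\nu=\mathbf t(W)$.

**Lemma 1.** *A feature list is exact if and only if every graphon $W$ is matched by some $\nu$ with $\int H\,d\nu\ge\int H(W)$. If some $W$ has no match at all, there is a $\xi$ with $\mathrm{err}(\beta\xi)\ge\beta-\ln2$ for all $\beta>0$.*

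Suppose that $e_1,e_2,e_3$ form an arithmetic progression and that the excesses of $L_1,L_2,L_3$ increase rapidly. A matching measure must produce them by placing a little mass far above $p$. The excesses must then be almost log-convex. This is the condition that will carry the polynomial.

### 3.2 Polynomial-Induced Inequalities

A *kernel* is a bounded nonnegative measurable function on a product of two probability spaces. For a bipartite graph with designated left and right sides, its density in a kernel is defined by mapping each side into the corresponding space.

**Lemma 2.** *From $P$ one can compute $s\ge4$ and multisets $\mathcal G^+,\mathcal G^-$ of equal size with the following properties. Each member is a disjoint union of even cycles, edges and isolated left vertices. All members have $s$ left vertices and the same positive number of edges. The inequality*

$$\sum_{G\in\mathcal G^+}t(G,w)\ \ge\sum_{G\in\mathcal G^-}t(G,w)\tag{2}$$

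*holds for all kernels if $P$ has no root. It fails for some kernel on $[0,1]^2$ if $P$ has a root.*

Lemma 1 also requires control of entropy. The quantity $p\kappa$ is a lower bound on the entropy deficit $H(p)-\int H(W)$. The next lemma says that an excess can be much larger than $\kappa$ only if a larger graph has a much larger excess.

**Lemma 3.** *Let $2\le s,m<T$. For every graphon with $p>0$ and every $A\ge2$,*

$$\Delta(K_{s,m})\le C\big(A^{C}\kappa+\Delta(K_{s,T})/A\big).$$

These two lemmas give the combinatorial part of the reduction.

**Lemma 4.** *From $P$ one can compute bipartite Sidorenko graphs $F_0,F_1,F_2,F_3$ and an integer $K\ge1$ such that the excesses $U_i=\Delta(F_i)$ behave as follows.*

*(a) If $P$ has no root, every graphon with $p>0$ satisfies*

$$U_0\le U_1\le U_2\le U_3\le Kp^{-K}U_0 .\tag{3}$$

*If also $U_0>0$, the ratio $R=U_2/U_1$ satisfies*

$$R\ge64,\qquad U_2^2\le U_1U_3,\qquad U_1\le R^K\min(1,\kappa).\tag{4}$$

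*(b) If $P$ has a root, there is a sequence of graphons along which $U_3\to0$, $U_i/U_{i+1}\to0$ for $i=0,1,2$, and $U_1U_3/U_2^2\to\vartheta<1$.*

### 3.3 Matching the Moments

We will build $\nu$ from a random variable $X$ with three prescribed exponential moments. Fix an integer $k\ge3$, and put

$$k_i=k+i-1\quad(i=1,2,3),\qquad \sigma=k-\tfrac14 .$$

The first construction uses a rare upward jump.

**Lemma 5.** *Let $z_1,z_2,z_3>0$ satisfy $z_2^2\le z_1z_3$ and $z_2\ge64z_1$. Suppose that $\delta=z_1(4z_1/z_2)^{\sigma}\le1$. Then there is a random variable $X$ with*

$$Ee^{k_iX}=1+z_i,\qquad 0\le X\le\ln(2z_3/z_2),\qquad EX\le4\delta .$$

When $p$ is close to 1, there is no room for upward jumps. The second construction uses downward jumps, and it tolerates perturbations of the moments.

**Lemma 6.** *Given $k$ and an integer $B\ge1$, one can compute positive integers $c_1,c_2,c_3$ with*

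$$c_1\le c_2\le2c_1,\qquad 2c_2\le c_1+c_3,\qquad c_1\le\sigma(c_2-c_1),\tag{5}$$

*such that for all $Y>0$ and $x\in[0,BY]^3$ there is an integrable random variable $X$ with*

$$Ee^{k_iX}=e^{c_iY+x_i},\qquad Ee^{-X}=1,\qquad X\le CY .$$

### 3.4 Reduction Algorithm

We add copies of $F_0$ to each $F_i$ so that Lemma 6 applies at high density. We then add many disjoint edges. These leave the excesses unchanged but make the matching mixture cheaper in entropy.

> **Algorithm 1.** Features from a polynomial
>
> **Input:** an integer polynomial $P$. **Output:** graphs $L_1,L_2,L_3$.
>
> 1. Compute $F_0,\dots,F_3$ and $K$ by Lemma 4.
> 2. Compute $c_1,c_2,c_3$ by Lemma 6, with $k=2K+3$ and $B=K2^K$.
> 3. Choose an integer $M$ larger than every $e(F_i)+c_ie(F_0)$ and larger than $144C_*$, where $C_*$ is the computable constant in (15).
> 4. Let $L_i$ be the disjoint union of $F_i$, $c_i$ copies of $F_0$, and enough single edges that $e(L_i)=Mk_i+1$.

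**Theorem 1.** *Algorithm 1 outputs three bipartite Sidorenko graphs. The ERGM with features $(K_2,L_1,L_2,L_3)$ has the following properties.*

*(a) If $P$ has no root, then for every $\xi\in\mathbb R^4$ we have $\mathrm{err}(\xi)=0$, and every maximizer in (1) is constant.*

*(b) If $P$ has a root, there is a $\xi$ with $\mathrm{err}(\beta\xi)\ge\beta-\ln2$ for all $\beta>0$.*

*Consequently, exactness of ECS and existence of symmetry breaking are undecidable for ERGMs with an edge term and three further features.*

Pu *et al.* informally exclude models that are dominated by a few graphs. No model in (b) is literally of that kind. Changing one edge changes $\theta^T\phi$ by at most $\sum_i|\xi_i|e_i$, so all conditional edge probabilities are bounded away from 0 and 1. For fixed $\xi$, every graph therefore has probability $e^{-\Omega(n^2)}$.

## 4 Consequences

### 4.1 Simple Feature Lists

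For comparison, Lemma 1 characterizes two simpler cases. Part (a) is folklore, and the exactness of stars is due to [Chatterjee and Diaconis, 2013].

**Proposition 1.** *(a) The list $(K_2,L)$ is exact if and only if $L$ is Sidorenko.*

*(b) A list of connected graphs that is closed under taking connected subgraphs with at least one edge is exact if and only if all its members are stars.*

*Proof.* (a) By Jensen's inequality, every member of an exact list is Sidorenko. Conversely, Sidorenko's and Hölder's inequalities give $p^{e(L)}\le t(L,W)\le\int W^{e(L)}$. So a mixture of the point mass at $p$ and the distribution of $W(x,y)$ satisfies Lemma 1.

(b) For stars, take $\nu$ to be the degree distribution of $W$. Any other list contains a triangle, which is not Sidorenko, or contains the paths $P_2,P_3$ with two and three edges. In the latter case a match forces $t(P_2,W)^2\le p\,t(P_3,W)$. Every unbalanced complete bipartite graphon violates this. □

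Theorem 1 can thus be read as the undecidability of a three-graph version of Sidorenko's property.

### 4.2 Numerical Validation and MLE

ECS was originally evaluated on a bounded grid of coefficients. In general, no computable choice of box and precision can certify it.

**Corollary 1.** *Exactness is $\Pi^0_1$-complete. Moreover, let $b$ be any computable function from triples of graphs to positive integers. For some triple, $\mathrm{err}\le1/b$ on $[-b,b]^4$ while $\mathrm{err}$ is unbounded on $\mathbb R^4$.*

*Proof.* By the weak regularity and counting lemmas [Lovász, 2012, Chapters 9–10], every graphon can be averaged over a partition of computably bounded size while changing $\mathbf t(W)$ by at most a prescribed amount. Averaging does not decrease entropy. So $\mathrm{err}$ is computable to any precision, and it is 2-Lipschitz in the $\ell^1$ norm.

Non-exactness can therefore be detected by searching over rational $\xi$, and Theorem 1 gives completeness. If the second claim failed, computing the maximum of $\mathrm{err}$ on $[-b,b]^4$ within $1/(3b)$ would distinguish the two cases of Theorem 1. □

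Failure also affects estimation. The proof of Theorem 1(b) gives a graphon whose feature vector lies outside the convex hull of $\rho([0,1])$. The same is then true of all large networks $g$ sufficiently close to that graphon. For them, the ECS log-likelihood $\theta^T\phi(g)-\mathrm{ECS}(\xi,n)$ is unbounded above, although the true log-likelihood is never positive.

### 4.3 Three-Term Inequalities

**Corollary 2.** *Given bipartite graphs $F,F'$ with the same number $e$ of edges, it is undecidable whether*

$$t(F,W)+t(K_2,W)^{e}\ \ge\ 2\,t(F',W)\qquad\text{for all graphons }W .$$

The proof is in Appendix A.8.

## 5 Related Work

The variational formula (1), the first sufficient conditions for constant maximizers, and symmetry breaking for triangles are due to Chatterjee and Diaconis [2013]. The role of Sidorenko's inequality in lower-tail problems is discussed in [Lubetzky and Zhao, 2015; Zhao, 2017]. Recent work characterizes the Erdős–Rényi phase of particular models, such as the conditional two-star model [Fang *et al.*, 2026]. Bannister *et al.* [2014] prove computational hardness for ERGMs at finite $n$. Theorem 1 concerns the limiting phase diagram, with the features as the only input.

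Hilbert's tenth problem was applied to homomorphism counts by Ioannidis and Ramakrishnan [1995], and to densities by Hatami and Norin [2011]. The latter is the closest predecessor of this paper. Extracting integers from power sums of eigenvalues is an idea of Blekherman *et al.* [2024]; see also [Acevedo *et al.*, 2023]. Lemma 2 is a variant of those arguments. The new steps are the compression into three graphs and the simultaneous verification of all moment and entropy conditions.

Marcinkowski and Orda [2024] prove undecidability for several slight generalizations of the comparison of two homomorphism counts over relational structures. Corollary 2 is in a similar spirit, for densities of simple graphs. Our argument does not address two-term domination inequalities [Kopparty and Rossman, 2011].

## 6 Conclusions

We have shown that no algorithm recognizes the feature lists for which ECS is exact on the whole coefficient space. This remains true with four parameters, and under the promise that the error is either identically zero or unbounded.

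The features we construct are large and disconnected. We have not settled decidability for arbitrary lists of connected features, or for lists with only one or two features besides the edge.

## A Appendix

For integers $m\ge0$ and real $x\ge0$, put

$$\chi_m(x)=x^m-1-m(x-1)=(x-1)^2\sum_{l=0}^{m-2}(m-1-l)x^l\ \ge0 .\tag{6}$$

For a symmetric kernel $w$, a tuple $\mathbf x=(x_1,\dots,x_s)$ and $S\subseteq[s]$, put

$$f_S(\mathbf x)=\int\prod_{i\in S}w(x_i,y)\,dy,\qquad f=f_{[s]} .$$

Expectations of these functions are over independent $x_i$. In A.3 and A.4 we take $w=W/p$ unless stated otherwise.

### A.1 Proof of Lemma 1

*Proof.* If $\nu$ matches $W$ and has at least its entropy, the value of $W$ in (1) is at most $\int(\xi^T\rho+H)\,d\nu$. This is at most the ECS value.

Conversely, the set of pairs $(\int\rho\,d\nu,h)$ with $h\le\int H\,d\nu$ is closed and convex. If it omits $(\mathbf t(W),\int H(W))$, separation gives $\xi$ and $a\ge0$ with

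$$\xi^T\mathbf t(W)+a\int H(W)>\max_q\{\xi^T\rho(q)+aH(q)\}.$$

Since $H$ is bounded, we may take $a>0$. Then $\mathrm{err}(\xi/a)>0$.

If $W$ has no match, separation gives $\xi$ with $\xi^T\mathbf t(W)\ge1+\max_q\xi^T\rho(q)$. The last claim follows from $0\le H\le\ln2$. □

### A.2 Proof of Lemma 2

*Proof.* Add a new first variable $z_1$ and replace $P$ by $P^2+(z_1-2)^2$. We may thus assume that every root has first coordinate 2. Let $d$ be the number of variables.

Let $w$ be a kernel of mean 1, with squared singular values $\mu_1\ge\mu_2\ge\cdots$. These are summable, $\mu_1\ge1$, and $t(C_{2m},w)=\sum_i\mu_i^m$ for $m\ge2$. So if a polynomial $h$ is divisible by $x^2$, then $\sum_ih(\mu_i)$ is a linear combination of even cycle densities.

Put $Q(x)=\prod_{l=0}^d(x-l)^2$. For $1\le j\le d$, let $h_j$ be the rational polynomial of degree at most $2d+1$ with $h_j(l)=\mathbf 1\{l=j\}$ and $h_j'(l)=0$ for $l=0,\dots,d$. Let $[x]$ be a point of $\{0,\dots,d\}$ nearest to $x$. Then

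$$|h_j(x)-\mathbf 1\{[x]=j\}|\le CQ(x).$$

Indeed, where $[x]=l$, the left side is $(x-l)^2$ times the absolute value of a polynomial of degree below $2d$, while $Q(x)/(x-l)^2\ge(1+|x|)^{2d}/C$.

Define $N_j=\sum_ih_j(\mu_i)$ and $\mathcal E=\sum_iQ(\mu_i)\ge0$. The nonnegative integers $n_j=\#\{i:[\mu_i]=j\}$ satisfy $|N_j-n_j|\le C\mathcal E$. By the mean value theorem there is a computable integer $C'\ge1$ such that, when $\mathcal E\le1$,

$$|P(N)^2-P(n_1,\dots,n_d)^2|\le C'\mathcal E(1+|N|^2)^{\deg P}.$$

Set

$$\Phi=\big(t(C_4,w)-1\big)\Big(P(N)^2-1+C'\mathcal E(1+|N|^2)^{\deg P}\Big).$$

The first factor is nonnegative. If $P$ has no root, so is the second: this follows from the preceding estimate when $\mathcal E\le1$, and is immediate when $\mathcal E>1$.

Suppose instead that $(n_1,\dots,n_d)$ is a root. List each $\sqrt j$ exactly $n_j$ times, as $a_1,a_2,\dots$, and put $a=\sum_ia_i$. Choose disjoint intervals of length $1/a$, one for each $a_i$. They fit in $[0,1]$ because $a_i\ge1$. Let $w$ equal $aa_i$ on the square of the $i$th interval, and 0 elsewhere. This kernel has mean 1 and nonzero singular values $a_i$. Thus $N_j=n_j$, $\mathcal E=0$ and $t(C_4,w)\ge2$, so $\Phi<0$.

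Finally, expand $\Phi$ and clear denominators. This gives an integer combination of densities of disjoint unions of even cycles. Its coefficients sum to zero, because $\Phi=0$ at $w=1$. Pad the graphs with disjoint edges to equalize their edge counts, and then with isolated left vertices. The expression is now homogeneous in $w$, so the normalization of the mean can be dropped. Its positive and negative terms give $\mathcal G^+$ and $\mathcal G^-$. □

### A.3 Proof of Lemma 3

*Proof.* Write $D_l=\Delta(K_{s,l})=Ef^l-1$ and $d(y)=\int w(x,y)\,dx$. Since $Ed=1$,

$$D_l=E\chi_l(f)+lD_1,\qquad D_1=E\chi_s(d)\ge0 .$$

Hence $E\chi_T(f)\le D_T$. Jensen's inequality gives $\tau(K_{s,T})\ge(Ed^T)^s\ge Ed^T$, so also $E\chi_T(d)\le D_T$.

For $l<T$, considering $x\le A$ and $x>A$ in (6) gives

$$\chi_l(x)\le C\big(A^l(\sqrt x-1)^2+\chi_T(x)/A\big).\tag{7}$$

The function $(\sqrt x-1)^2$ is convex, so $E(\sqrt d-1)^2\le\kappa$. Thus $D_1\le C(A^s\kappa+D_T/A)$.

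Put $A'=A^{m+1}$. Split $f=f'+f''$ according to whether $d(y)\le A'$ or $d(y)>A'$ in its defining integral. Then

$$Ef''=E[d^s\mathbf 1\{d>A'\}]\le CD_T/A' .$$

By Jensen's inequality,

$$E(\sqrt{f'}-1)^2\le \Pr(d>A')+E\Big[\mathbf 1\{d(y)\le A'\}\Big(\prod_{i}\sqrt{w(x_i,y)}-1\Big)^2\Big].$$

The first term is at most $C\kappa$. For the second, write $w_i=w(x_i,y)$. Telescoping bounds the square by $s\sum_i(\sqrt{w_i}-1)^2\prod_{l<i}w_l$, so this term is at most $s^2A'^s\kappa$.

Since $(\sqrt f-1)^2\le2(\sqrt{f'}-1)^2+2f''$, we obtain

$$E(\sqrt f-1)^2\le C(A'^s\kappa+D_T/A').$$

Now apply (7) to $f$ with $l=m$, and add $mD_1$. □

### A.4 Proof of Lemma 4

*Proof.* **Construction.** Take the multisets of Lemma 2. Add to each of them one copy of the graph with $s$ isolated left vertices and no right vertices. This does not affect (2).

For a member $G$, let $G[m]$ be obtained by adding $m$ right vertices adjacent to all left vertices. It is Sidorenko for $m\ge1$. Put

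$$T=4s^2,\qquad F_0=K_{s,s+3},\qquad D=\Delta(F_0),\qquad v^\pm(m)=\sum_{G\in\mathcal G^\pm}\Delta(G[m]).$$

Let $G'$ be a spanning subgraph of $F_0$. Hölder's inequality over its right vertices $y$ gives

$$\tau(G')=E\prod_y f_{N(y)}\le\prod_y\tau(K_{\deg y,\,s+3})^{1/(s+3)}\le\tau(F_0).$$

The last step uses $\tau(K_{a,s+3})\le\tau(F_0)^{a/s}\le\tau(F_0)$ for $a\le s$. Each member $G$ has at most $s$ right vertices, so $0\le v^\pm(m)\le CD$ for $m=1,2,3$.

Define

$$\omega^\pm=\sum_{G\in\mathcal G^\pm}\ \prod_{y\text{ right vertex of }G}f_{N(y)},\qquad \beta^\pm(m)=E[\omega^\pm f^m\mathbf 1\{f>2\}].$$

Then $v^\pm(m)=E[\omega^\pm f^m]-|\mathcal G^\pm|$. Suppressing the sign, this gives

$$v(m)=E[\omega f\chi_{m-1}(f)]+v(1)+(m-1)(v(2)-v(1)).$$

We have $|\chi_{m-1}(x)-x^{m-1}\mathbf 1\{x>2\}|\le C(x-1)^2$ and

$$E[\omega f(f-1)^2]=v(3)-2v(2)+v(1)\le CD .$$

So there is a computable positive integer $C_0$ with

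$$|v^\pm(m)-\beta^\pm(m)|\le C_0D\qquad(1\le m\le T+2).\tag{8}$$

Set

$$v_1=v^-(T)+4C_0D,\quad v_2=v^-(T+1)+2C_0D,\quad v_3=v^+(T+2)+4C_0D .$$

Each $v_i$ is a sum of excesses of at most $J=|\mathcal G^\pm|+4C_0$ Sidorenko graphs, counted with multiplicity. Put $\lambda=400J$. For $i=1,2,3$, let $F_i$ be the disjoint union of $\lambda^{i-1}$ copies of each graph in the sum $v_i$.

**Proof of (a).** Fix the images $y_1,\dots,y_m$ of the added vertices of $G[m]$. The left vertices are then integrated against the measure $\prod_lw(x,y_l)\,dx$. If this measure has positive mass, normalizing it produces the same factor for every $G$, because each has $s$ left vertices. If it has mass zero, every contribution vanishes. Applying (2) and integrating over the $y_l$ gives

$$v^+(m)\ge v^-(m).\tag{9}$$

Since $f\le p^{-s}$ and $\beta^\pm(1)\le CD$, estimate (8) also gives

$$v_1,v_2,v_3\le Cp^{-C}D .\tag{10}$$

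If $D=0$, all $U_i$ vanish. Assume $D>0$.

The sequence $\Gamma(m)=\beta^-(m)+3C_0D$ is positive and nondecreasing, and it is log-convex by Cauchy–Schwarz. By (8) and (9),

$$\Gamma(T)\le v_1\le2\Gamma(T),\qquad \tfrac13\Gamma(T+1)\le v_2\le\Gamma(T+1),\qquad v_3\ge\Gamma(T+2).$$

With $\alpha=\Gamma(T+1)/\Gamma(T)\ge1$, it follows that

$$v_2^2\le v_1v_3,\qquad v_2\le v_3,\qquad v_2\ge\alpha v_1/6 .\tag{11}$$

Log-convexity also gives $v_1\le2\alpha^{T}\Gamma(1)\le C\alpha^TD$. The edgeless member of $\mathcal G^-$ ensures that $\Delta(K_{s,T})\le v_1$. Apply Lemma 3 with $m=s+3$, taking $A$ to be a sufficiently large constant multiple of $\alpha^T$. Its second term is then at most $D/2$. Hence $D\le C\alpha^C\kappa$, and

$$v_1\le C\alpha^C\kappa .\tag{12}$$

We now pass from sums to products. If at most $J$ nonnegative numbers $x_l$ have sum $v$, then for every integer $a\ge1$,

$$av(1+v)^{(a-1)/2}\ \le\ \prod_l(1+x_l)^a-1\ \le\ av\prod_l(1+x_l)^a\ \le\ av(1+v)^{aJ}.\tag{13}$$

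The lower bound follows from $\prod_l(1+x_l)\ge1+v$ and the AM–GM inequality applied to $\sum_{j<a}(1+v)^j$. The upper bound follows from $e^y-1\le ye^y$.

By (11) and (13),

$$U_1U_3\ge\lambda^2v_1v_3(1+v_3)^{(\lambda^2-1)/2}\ge\lambda^2v_2^2(1+v_2)^{2\lambda J}\ge U_2^2 .$$

Using also $1+v_1\le(1+v_2)^6$, we get

$$R\ge\frac{\lambda\alpha}{6}(1+v_1)^{(\lambda-1)/12-J}\ge64\,\alpha\,(1+v_1)^J .$$

Hence $U_1\le(1+v_1)^J\le R$. By (12) and (13), also $U_1\le C\alpha^C\kappa(1+v_1)^J$. Since $R\ge64$, these bounds give (4) for a computable $K$.

For (3), note that $U_0=D\le v_1\le U_1$, and that $U_1\le U_2\le U_3$ by (4). Finally, (10) and (13) give $U_3\le\lambda^2v_3\tau(F_3)\le Cp^{-C}D$. Increase $K$ if necessary.

**Proof of (b).** Let $w_0$ violate (2), and put $S^\pm=\sum_{G\in\mathcal G^\pm}t(G,w_0)$. Then $1\le S^+<S^-$. Implicit constants in this part may depend on $w_0$. Let $A\to\infty$ and set

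$$\varepsilon=A^{-(s-3)(T+3)/s},\qquad \eta_m=\varepsilon^sA^{(s-3)m}=A^{-(s-3)(T+3-m)} .$$

Take two copies of $[0,1]$, a *bulk* of mass $1-\varepsilon$ and a *core* of mass $\varepsilon$. Define a symmetric kernel $w$ that equals 1 within the bulk and 0 within the core. For $x$ in the core and $y$ in the bulk, let

$$w(x,y)=w_0(x,y)+A\,\mathbf 1\{y\le A^{-3}\}.$$

Its mean is $1+O(\varepsilon)$. Dividing $w$ by its supremum gives a graphon with the same values of $\tau$.

Points $y$ in the core contribute $O(\varepsilon A^s)$ to any $f_S$. If exactly $j$ coordinates of $\mathbf x$ lie in the core, the following estimates hold uniformly.

- If $j=0$, every $f_S$ equals $1+O(\varepsilon A^s)$.
- For any $j$, we have $f=O(1+A^{j-3})$, and $f_S=O(1)$ when $|S|\le2$.
- If $j=s$, then $f\sim A^{s-3}$, and $f_S=\int\prod_{i\in S}w_0(x_i,y)\,dy+o(1)$ when $|S|\le2$.

The right vertices of each $G$ have degree at most 2. Therefore, for $1\le m\le T+2$,

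$$\Delta(G[m])=\eta_m\big(t(G,w_0)+o(1)\big)+O(\varepsilon A^s)+\sum_{j=3}^{s-1}O\big(\varepsilon^jA^{(j-3)m}\big).$$

Since $T=4s^2$ and $s\ge4$, we have $\varepsilon A^s\le A^{-3s}$ and

$$\varepsilon^jA^{(j-3)m}\le A^{-3(T+3)(s-j)/s}\le A^{-3s}.$$

Both are negligible compared with $\eta_T=A^{9-3s}$. Hence

$$D=o(\eta_T),\qquad v^\pm(m)\sim\eta_mS^\pm\quad(T\le m\le T+2).\tag{14}$$

All these quantities tend to zero, so $U_i\sim\lambda^{i-1}v_i$ for $i=1,2,3$. The sequence $\eta_m$ is geometric with ratio $A^{s-3}\to\infty$. This proves (b), with $\vartheta=S^+/S^-$. □

### A.5 Proof of Lemma 5

*Proof.* Put $a=z_2/(4z_1)\ge16$. For $m\in[0,z_1]$, let $y_i=z_i+m$. Then $y_2^2\le y_1y_3$ and $y_2/y_1\ge2a$. Consequently,

$$b=\frac{y_3-ay_2}{y_2-ay_1}\qquad\text{satisfies}\qquad \frac{y_2}{y_1}\le b\le\frac{2y_3}{y_2}\le\frac{2z_3}{z_2}.$$

Let $\pi_m$ be the nonnegative measure on $\{a,b\}$ with mass $y_1$ and first moment $y_2$. Its second moment is $(a+b)y_2-aby_1=y_3$.

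The number $h(m)=\int x^{-k}d\pi_m$ depends continuously on $m$, and

$$0\le h(m)\le2z_1a^{-k}\le\min(z_1,\delta).$$

So $h(m)=m$ for some $m\le1$. Let $e^X$ have distribution $x^{-k}\pi_m(dx)$ together with mass $1-m$ at 1. Then $Ee^{k_iX}=y_i+1-m=1+z_i$. Since $\ln x\le2x^{1/4}$, we also have $EX\le2a^{-\sigma}y_1\le4\delta$. □

### A.6 Proof of Lemma 6

*Proof.* For $j=2,3,4$, put $g_j(z)=j^{-z}-1+(j-1)z$. Let $\Pi_j$ be independent Poisson variables with means $a_j\ge0$, and let

$$X=\sum_j\big((j-1)a_j-\Pi_j\ln j\big).$$

Then $\ln Ee^{zX}=\sum_ja_jg_j(z)$. In particular $Ee^{-X}=1$. Also $X\le3\sum_ja_j$.

The three rational vectors $\mathbf g_j=(g_j(k_i))_{i=1}^3$ are linearly independent. Otherwise a nontrivial combination of the $g_j$ would vanish at $-1,0,k_1,k_2,k_3$. Its second derivative would have three real zeros, which is impossible for a nontrivial combination of three distinct exponentials.

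Compute an integer $N\ge1$ such that all $N\mathbf g_j$ are integral and every point of $[0,B]^3$ has coordinates in $[-N,N]$ in this basis. Put $c=N(\mathbf g_2+\mathbf g_3+\mathbf g_4)$. Then $cY+x=\sum_ja_j\mathbf g_j$ with $0\le a_j\le2NY$, which gives the required $X$.

It remains to check (5). We have $c_i=Ng(k_i)$ for the convex function $g(z)=6z-3+2^{-z}+3^{-z}+4^{-z}$. For $k\ge3$,

$$6-3\cdot2^{-k}\le g(k+1)-g(k)\le6\le g(k)\le6k-3+3\cdot2^{-k}\le\sigma(6-3\cdot2^{-k}).$$

These inequalities and convexity give (5). □

### A.7 Proof of Theorem 1

*Proof.* Each $L_i$ is a disjoint union of bipartite Sidorenko graphs, and

$$\tau(L_i)=(1+U_i)e^{c_iY},\qquad Y=\ln(1+U_0).$$

These numbers do not depend on $M$.

**Proof of (a).** Let $W$ be nonconstant, so that $0<p<1$ and $\kappa>0$. We find a matching $\nu$ with strictly larger entropy. Then $W$ cannot maximize (1) for any $\xi$.

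If $U_0=0$, all $U_i$ vanish by (3), and the point mass at $p$ works. Assume $U_0>0$. Note that $Y\le U_0\le U_1$ and $Y\le e(F_0)\ln(1/p)$.

*Step 1: a random variable.* We claim that there is an integrable $X$ with

$$\begin{gathered}Ee^{k_iX}=\tau(L_i),\qquad Ee^{-X}\le1,\qquad X\le C_*\ln(1/p),\\ EX\le C_*\kappa,\qquad\text{and}\qquad X\le C_*\kappa\ \text{ if }p>\tfrac12 .\end{gathered}\tag{15}$$

The constant $C_*$ is computed from the output of the first two steps of Algorithm 1. Put $R_0=64(1+c_1)^2$.

*Case 1: $p>1/2$.* By (3), $U_i\le BU_0$. Hence $x_i=\ln(1+U_i)$ lies in $[0,BY]$, and $R\le B$. By (4), $Y\le B^K\kappa$. Lemma 6 gives (15).

*Case 2: $p\le1/2$ and $R\le R_0$.* Since $R/4\ge\sqrt R$ and $\sigma\ge2K+2$, Lemma 5 applies to $z_i=U_i$ with $\delta\le\min(1,\kappa)$. It gives $X'$ with $EX'\le4\kappa$ and

$$0\le X'\le\ln(2Kp^{-K})\le C\ln(1/p).$$

Let $X''$ be independent of $X'$ and given by Lemma 6 with $x=0$. Since $Y\le R_0^K\kappa$, the sum $X'+X''$ satisfies (15).

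*Case 3: $p\le1/2$ and $R>R_0$.* We apply Lemma 5 directly to

$$z_i=\Delta(L_i)=V_i(U_i+b_i),\qquad V_i=e^{c_iY},\qquad b_i=1-V_i^{-1}.$$

By (5), $V_2^2\le V_1V_3$ and $b_2\le2b_1$. Also $b_1\le c_1U_1\le U_2$ and $U_3\ge RU_2$. Therefore

$$(U_1+b_1)(U_3+b_3)-(U_2+b_2)^2\ge b_1(U_3-4U_2-4b_1)\ge0,$$

so $z_2^2\le z_1z_3$. Next,

$$\frac{z_2}{z_1}\ge\frac{V_2}{V_1}\cdot\frac{R}{1+c_1}\ge\max\Big(64,\ 4\frac{V_2}{V_1}\sqrt R\Big).$$

The last inequality in (5) says that $(V_2/V_1)^\sigma\ge V_1$. Hence $(z_2/(4z_1))^\sigma\ge V_1R^{K+1}$. On the other hand,

$$z_1\le V_1(1+c_1)U_1\le V_1R^{K+1}\min(1,\kappa).$$

Thus $\delta\le\min(1,\kappa)$. Finally, $2z_3/z_2\le2V_3(Kp^{-K}+c_3)\le p^{-C}$. Lemma 5 now gives (15).

*Step 2: the mixture.* Define $\nu$ by

$$\int h\,d\nu=E\big[e^{-X/M}h(pe^{X/M})\big]+\big(1-Ee^{-X/M}\big)h(0).$$

Jensen's inequality gives $Ee^{-X/M}\le1$, and $M\ge C_*$ gives $pe^{X/M}\le1$. So $\nu$ is a probability measure on $[0,1]$. Its mean is $p$. Since $e_i=Mk_i+1$,

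$$\int q^{e_i}d\nu=p^{e_i}Ee^{k_iX}=t(L_i,W).$$

Thus $\nu$ matches $W$.

*Step 3: entropy.* Put $I(x)=x\ln x-x+1\ge0$, and

$$\mathrm{KL}(q)=H(p)+H'(p)(q-p)-H(q)=pI\Big(\frac qp\Big)+(1-p)I\Big(\frac{1-q}{1-p}\Big).$$

We must show that $\int\mathrm{KL}\,d\nu<\int\mathrm{KL}(W)$. By the definition of $\nu$,

$$\int I(q/p)\,d\nu=EX/M\le C_*\kappa/M .$$

Suppose $p\le1/2$. Since $I(x)\le(x-1)^2$, the second term of $\mathrm{KL}$ is at most $2(q-p)^2$. The first is at least $(q-p)^2/2$, because its second derivative is $1/q\ge1$. Hence $\mathrm{KL}(q)\le5pI(q/p)$. Using also $I(x)\ge(\sqrt x-1)^2$, we obtain

$$\int\mathrm{KL}\,d\nu\le5pC_*\kappa/M<p\kappa\le\int\mathrm{KL}(W).$$

Suppose $p>1/2$. Put $b=1-p$ and $\ell=\ln(e/b)$. The second term of $\mathrm{KL}$ is at most $\ell|q-p|$, and

$$\int|q-p|\,d\nu=2pE(1-e^{-X/M})_+\le2C_*\kappa/M .$$

So $\int\mathrm{KL}\,d\nu\le3\ell C_*\kappa/M$.

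For a lower bound on $\mathrm{KL}(q)$, write $a=1-q$. If $a\le\sqrt b$, Taylor's theorem gives $bI(a/b)\ge(a-b)^2/(2\sqrt b)$. If $a>\sqrt b$, concavity of the logarithm gives

$$bI(a/b)=\int_b^a\ln(z/b)\,dz\ge\tfrac12(a-b)\ln(a/b).$$

In both cases $\mathrm{KL}(q)\ge\frac14(q-p)^2\ln(1/b)\ge\ell(q-p)^2/12$. Since $\kappa\le\int(W/p-1)^2\le4\int(W-p)^2$, it follows that

$$\int\mathrm{KL}(W)\ge\ell\kappa/48>3\ell C_*\kappa/M .$$

This proves (a).

**Proof of (b).** Along the sequence of Lemma 4(b), $z_i=\Delta(L_i)\sim U_i$. If $\nu$ matches a graphon of this sequence, then $z_i=\int\chi_{e_i}(q/p)\,d\nu$.

Fix $\epsilon>0$ with $(1+\epsilon)\sqrt\vartheta<1$. Because $e_1+e_3=2e_2$, the ratio $\chi_{e_2}^2/(\chi_{e_1}\chi_{e_3})$ tends to 1 at infinity. By (6), $\chi_{e_2}/\chi_{e_1}$ is bounded on bounded sets. So on $[0,\infty)$,

$$\chi_{e_2}\le(1+\epsilon)\sqrt{\chi_{e_1}\chi_{e_3}}+C_\epsilon\chi_{e_1}.$$

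Cauchy–Schwarz gives $z_2\le(1+\epsilon)\sqrt{z_1z_3}+C_\epsilon z_1$. This fails far enough along the sequence, because $z_1/z_2\to0$ and $z_1z_3/z_2^2\to\vartheta$. So some graphon has no match, and Lemma 1 gives (b). □

### A.8 Proof of Corollary 2

*Proof.* In the notation of A.4, let $G^\pm$ be the disjoint union of the graphs $G[T]$ for $G\in\mathcal G^\pm$. If $P$ has no root, (9) gives

$$\tau(G^+)\ge1+v^+(T)\ge1+v^-(T)\ge1+\ln\tau(G^-)\ge2-1/\tau(G^-).$$

If $P$ has a root, (14) gives, for large $A$,

$$\tau(G^+)+1/\tau(G^-)=2+\eta_T(S^+-S^-+o(1))<2 .$$

So $\tau(G^+)\tau(G^-)+1\ge2\tau(G^-)$ holds for all graphons with $p>0$ exactly when $P$ has no root. Take $F=G^+\sqcup G^-$, and let $F'$ be $G^-$ padded with disjoint edges to $e(F)$ edges. Multiplying by $p^{e(F)}$ gives the stated inequality, which is trivial when $p=0$. □

## References

[Acevedo *et al.*, 2023] J. Acevedo, G. Blekherman, S. Debus, and C. Riener. The wonderful geometry of the Vandermonde map. arXiv preprint, 2023.

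[Bannister *et al.*, 2014] M. J. Bannister, W. E. Devanny, and D. Eppstein. ERGMs are hard. arXiv:1412.1787, 2014.

[Blekherman *et al.*, 2024] G. Blekherman, A. Raymond, and F. Wei. Undecidability of polynomial inequalities in weighted graph homomorphism densities. *Forum of Mathematics, Sigma*, 12, 2024.

[Chatterjee and Diaconis, 2013] S. Chatterjee and P. Diaconis. Estimating and understanding exponential random graph models. *Annals of Statistics*, 41(5):2428–2461, 2013.

[Conlon *et al.*, 2010] D. Conlon, J. Fox, and B. Sudakov. An approximate version of Sidorenko's conjecture. *Geometric and Functional Analysis*, 20:1354–1366, 2010.

[Fang *et al.*, 2026] X. Fang, S.-H. Liu, and X. Wang. Mixing time of conditional two star exponential random graphs. arXiv:2609.14335, 2026.

[Hatami and Norin, 2011] H. Hatami and S. Norin. Undecidability of linear inequalities in graph homomorphism densities. *Journal of the American Mathematical Society*, 24(2):547–565, 2011.

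[Ioannidis and Ramakrishnan, 1995] Y. E. Ioannidis and R. Ramakrishnan. Containment of conjunctive queries: beyond relations as sets. *ACM Transactions on Database Systems*, 20(3):288–324, 1995.

[Kopparty and Rossman, 2011] S. Kopparty and B. Rossman. The homomorphism domination exponent. *European Journal of Combinatorics*, 32(7):1097–1114, 2011.

[Lovász, 2012] L. Lovász. *Large Networks and Graph Limits*. American Mathematical Society, 2012.

[Lubetzky and Zhao, 2015] E. Lubetzky and Y. Zhao. On replica symmetry of large deviations in random graphs. *Random Structures & Algorithms*, 47(1):109–146, 2015.

[Marcinkowski and Orda, 2024] J. Marcinkowski and M. Orda. Bag semantics conjunctive query containment. Four small steps towards undecidability. *Proceedings of the ACM on Management of Data (PODS)*, 2024.

[Matiyasevich, 1993] Y. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.

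[Pu *et al.*, 2015] W. Pu, J. Choi, Y. Hwang, and E. Amir. A deterministic partition function approximation for exponential random graph models. In *Proceedings of IJCAI*, 2015.

[Zhao, 2017] Y. Zhao. On the lower tail variational problem for random graphs. *Combinatorics, Probability and Computing*, 26(2):301–320, 2017.
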